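# Tight Question Bounds for Interactive Search with a Fixed Number of Finite-Resolution Unordered Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Wong asked how few pairwise questions about real tuples suffice to find a user's favorite tuple when some attributes are ordered (all users agree on what is better) and the others are unordered (each user has a hidden ideal value). They settled the case of one attribute of each kind.

We determine the worst-case number of questions for every fixed number $d_u\ge2$ of unordered attributes. Suppose that the user answers without error, by Euclidean distance to an ideal point, and that each unordered attribute lies on a uniform grid with at most $m$ steps. Then $\Theta(\min\{n,\log m\})$ questions are necessary and sufficient to find an exact favorite among $n$ tuples. The ordered attributes do not enter the bound: there may be any number of them, with arbitrary real values. The ideal point may also be real.

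For growing $d_u$, a randomized version that never errs asks $O(d_u^2\log^4(2d_u)\log(2d_um))$ questions in expectation, against a lower bound of $\Omega(d_u\log m)$. For linear utilities in any fixed dimension, the method also reaches regret ratio $\varepsilon$ on arbitrary real data with $O(\log(1/\varepsilon))$ questions about real tuples.

## 1 INTRODUCTION

Consider a tenant searching a table of apartments. Everyone prefers a lower rent, so rent is an *ordered* attribute. Tenants disagree about the best floor or number of rooms, so these attributes are *unordered*. Wang and Wong [1] model a user by a hidden expected point and define the favorite tuple as the one nearest to it. The system may only show two tuples from the dataset and ask which is better. Their problem, called IOU, is to find the favorite with as few questions as possible.

They prove a lower bound of $\Omega(\log n)$ and match it for one ordered and one unordered attribute. In general, their algorithm EDI asks $O(c\log n)$ questions, where $c$ counts restarts and is not bounded in terms of the dimension. So it remained open when a logarithmic number of questions suffices.

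We show that the answer depends on the resolution of the unordered attributes. With unlimited resolution, two unordered attributes force $\Omega(n)$ questions. With resolution $m$ and any fixed number of unordered attributes, $O(\log m)$ questions suffice.

There are two obstacles. Comparisons of real tuples reveal no magnitudes, so the expected point cannot in general be learned even approximately. In addition, real-valued ordered attributes can make the region in which a tuple is the favorite arbitrarily small. Our algorithm therefore measures progress among the tuples. Each stage cuts a constant fraction from the convex hull of the candidates' unordered parts. The cut is supplied by a hypothetical user who is consistent with the answers and may be far from the real one.

**Contributions.** All results assume error-free answers.

- For fixed $d_u$ and resolution $m$, we give a deterministic algorithm that finds an exact favorite with $O(\log m)$ questions (Theorem 4.3). This is $O(\log n)$ whenever $m$ is polynomial in $n$.
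- For $d_u\ge2$, we prove a lower bound of $\Omega(\min\{n,\log m\})$, even for randomized algorithms (Theorem 3.1). It is tight for each fixed $d_u\ge 2$.
- We make the dependence on $d_u$ polynomial, and nearly quadratic with randomization (Theorem 5.7).
- We extend the method to unknown weights on the unordered attributes, to random continuous data of fixed dimension, and to regret minimization (Section 5.4).

Section 2 reviews earlier work. Section 3 gives the model, the lower bound and the outer loop of the algorithm. Section 4 treats fixed $d_u$, Section 5 treats general $d_u$, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Interactive Queries

Nanongkai et al. [2] introduced interactive regret minimization for linear utilities in $d$ dimensions. They reach regret ratio $\varepsilon$ with $O(d\log(d/\varepsilon))$ questions and prove a lower bound of $\Omega(d\log(1/\varepsilon))$. Their algorithm displays artificial tuples.

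Xie et al. [3] require real tuples. Their bound is optimal for $d=2$ but polynomial in $n$ in higher dimensions. Later work studies one of the top-$k$ tuples [4], categorical attributes [5] and high-dimensional data [6]. Jamieson and Nowak [7] learn the entire ranking induced by an ideal point, and observe that this can take $\Omega(n)$ questions in the plane.

### 2.2 Comparison Queries

The closest worst-case bounds come from the inference dimension of Kane, Lovett, Moran and Zhang [8], developed further in [9]. Cohen-Addad et al. [10] adapt it to optimization. They minimize an unknown linear function over $n$ points with $O(\kappa\log\kappa\log n)$ comparisons, where the conic dimension $\kappa$ is $O(d\log(dm))$ on a grid of resolution $m$.

For IOU in fixed dimension, this gives $O(\log m\,\log\log m\,\log n)$ questions, provided that *all* attributes lie on the grid. We remove the last two factors and the restriction on ordered attributes. Their bound remains smaller than ours when all attributes lie on the grid and $\log n$ is small compared with the dimension.

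We borrow the following ideas:

- The outer loop is a center-of-gravity method [11], analyzed with Grünbaum's inequality [12].
- Comparing two items that are nearly tied at a centroid goes back to Kahn and Linial [13].
- Inference from consecutive differences in a sorted sample, and the sampling argument of Lemma 5.5, come from [8, 9].
- Our lower bound adapts the geometrically growing point set of [8].

The new ingredients are the cut by a hypothetical user and the treatment of ordered attributes of unbounded precision.

## 3 PROBLEM DEFINITION

### 3.1 Terminologies

A dataset $D$ consists of $n$ tuples in $[0,1]^{d_o+d_u}$, with $d_o$ ordered and $d_u$ unordered attributes. The user has an expected point $e$. Its ordered coordinates are known, being the best values in $D$. Its unordered coordinates are hidden and lie in the bounding box of $D$. A *favorite* is a tuple minimizing the Euclidean distance $|p-e|$.

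The dataset has *resolution* $m\ge2$ if each unordered attribute $j$ has a positive integer $m_j\le m$ such that $m_jp[j]$ is an integer for every $p\in D$.

Put $k=d_u$, and let $x\in\{0,\dots,m\}^k$ be the vector of the integers $m_jp[j]$. Expanding the square gives

$$|p-e|^2=c(p)+w\cdot x+\text{constant},$$

where $c(p)$ is known and $w\in\mathbb R^k$ is hidden. Among tuples with the same $x$, we keep one with the smallest $c$. Thus we have a finite set $X\subset\mathbb R^k$ and a known function $c:X\to\mathbb R$, and we must minimize the *cost* $c(x)+w\cdot x$. Our algorithms work for every $c$ and every $w$.

### 3.2 Interactive Framework

A question shows two tuples of $D$. The user answers according to a fixed ranking along which the cost is nondecreasing, with ties ranked arbitrarily. A hypothetical user is *consistent* with an answer if, for that user, the chosen tuple costs no more than the other.

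**Problem 1 (IOU [1]).** Given $D$, find a favorite with as few questions as possible.

### 3.3 Lower Bound

**Theorem 3.1.** *Let $d_u\ge2$, $d_o\ge0$ and $n,m\ge2$. Consider any randomized algorithm that is correct with probability at least $2/3$ for every user. On some dataset with at most $n$ tuples and resolution $m$, it asks some user $\Omega(\min\{n,\log m\})$ questions in expectation. If the number of tuples is unrestricted, a lower bound of $\Omega(d_u\log m)$ also holds.*

*Proof.* We use two unordered attributes and keep all other attributes constant. Let $q_0=(0,0)$. For $1\le i,j\le N$, define tuples and expected points by

$$q_i=8^i(1,i),\qquad e_j=a_j\left(\tfrac12-j,\ 1\right),\qquad a_j=2\cdot8^j(1+j^2).$$

Put $F_j(i)=|q_i-e_j|^2-|e_j|^2$. Then $F_j(0)=0$, and for $i\ge1$,

$$F_j(i)=64^i(1+i^2)+8^ia_j(2j-2i-1).$$

There are three cases.

- For $i=j$, the value is $-64^j(1+j^2)<0$.
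- For $1\le i<j$, both terms are positive and increase with $i$. Their sum is below $64^j(1+j^2)$.
- For $i>j$, the value lies between $\frac14\cdot64^i(1+i^2)$ and $64^i(1+i^2)$, because $2(2t+1)/8^t\le3/4$ for integers $t\ge1$. These values increase with $i$ and exceed those of the previous case.

Hence user $e_j$ ranks $q_j$ first and all other tuples by index.

Let $M=2^{O(N)}$ be an integer bounding all $|q_i|$ and $|e_j|$. Add $q_{N+1}=-4M(1,1)$ and $q_{N+2}=8M(1,1)$. Every $e_j$ ranks these two last, in this order, and lies in the bounding box. Rescaling the box to the unit square gives resolution $12M$. We may assume that $\min\{n,\log m\}$ is large, and we take $N=\Theta(\min\{n,\log m\})$.

Suppose the algorithm asks every user at most $Q$ questions in expectation. Stop it after $6Q$ questions. By Markov's inequality, it still succeeds with probability at least $1/2$. Fix its random choices so that it succeeds for at least $N/2$ of the users $e_j$.

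A question $(q_a,q_b)$ with $a<b$ is answered by $q_a$ unless $j=b$. The run in which the smaller index always wins is therefore followed by all but $6Q$ users. Its output is correct for at most one of them. Thus $6Q+1\ge N/2$.

For the last claim, take the full grid. Each of its $(m+1)^{d_u}$ tuples is the unique favorite of some user, while $6Q$ questions allow at most $2^{6Q}$ outputs. □

In particular, no algorithm asks $O(\log n)$ questions on all datasets when $d_u\ge2$.

### 3.4 Problem Characteristics

Throughout, $\eta=1/(260k)$. The *width* of a set $Q$ along $z$ is $\max_{u\in Q}z\cdot u-\min_{u\in Q}z\cdot u$.

**Lemma 3.2.** *Let $Q$ be a convex body of dimension at most $k$, with centroid $a$ and width $W>0$ along $z$. The part of $Q$ where $z\cdot(u-a)\le W/(10k)$ has at most $3/4$ of its volume.*

*Proof.* Work in the affine hull of $Q$, with $|z|=1$. By Grünbaum's inequality [12], a halfspace whose boundary passes through $a$ contains at most a fraction $1-\exp(-1)<0.64$ of the volume.

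Consider a section orthogonal to $z$, of area $\sigma$. The cones from it to the two extreme points of $Q$ along $z$ have total volume at least $\sigma W/k$. Thus $\sigma\le k\operatorname{vol}(Q)/W$, and the additional slab holds at most $0.1$ of the volume. □

The algorithm proceeds in *stages*. A stage receives a candidate set $A\subseteq X$ with $|A|\ge2$, and a point of $\operatorname{conv}A$ that it uses as the origin.

**Lemma 3.3.** *There are a function $r:A\to[0,\infty)$ and a set $T\subseteq A$ of at most $k+1$ points such that $c-r$ is affine on $A$, $r$ vanishes on $T$, and $0\in\operatorname{conv}T$.*

*Proof.* Take an affine function that supports the lower convex hull of the points $(x,c(x))$ above the origin, and subtract it from $c$. The origin lies in the convex hull of the zeros of the difference. Carathéodory's theorem gives $T$. □

We call $r(x)$ the *surcharge* of $x$. Up to an additive constant, each user's cost on $A$ has the form

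$$g_v(x)=r(x)+v\cdot x.$$

We identify the user with $v$ and define

$$B=\operatorname{conv}(A\cup-A),\qquad \|v\|=\max_{x\in A}|v\cdot x|=\max_{b\in B}v\cdot b.$$

Only the projection of $v$ onto the span of $A$ matters, and volumes within a stage are taken in that span. Lemma 3.3 gives

$$\min_{t\in T}g_v(t)\le0,\qquad v\cdot x\le g_v(x),\qquad r(x)\le g_v(x)+\|v\|. \tag{1}$$

**Definition 3.4.** A stage is *valid* if it returns a winner $p\in A$ and a set $A'\subseteq A$ such that:

- **(C1)** Every point of $A$ that costs the real user strictly less than $p$ belongs to $A'$.
- **(C2)** Either $A'$ is empty, or some $v$ with $\|v\|>0$ satisfies $v\cdot x\le\|v\|/(20k)$ for all $x\in A'$.

**Algorithm 1: Outer loop**

1. Set $A\leftarrow X$.
2. While $|A|\ge2$, run a stage with the centroid of $\operatorname{conv}A$ as origin, record its winner, and set $A\leftarrow A'$.
3. Compare the winners and the remaining candidate, if any, and return the best.

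**Lemma 3.5.** *With valid stages, Algorithm 1 returns a favorite. If $X\subseteq\{0,\dots,m\}^k$, it runs $O(k\log(2km))$ stages.*

*Proof.* By (C1), some favorite is always among the candidates or the recorded winners.

The width of $\operatorname{conv}A$ along $v$ is at least $\|v\|$, since the hull contains the origin. By (C2) and Lemma 3.2, a nonempty $A'$ either has smaller dimension than $A$, or has a hull with at most $3/4$ of the volume.

For a lattice set $A$ of affine dimension $j$, let $\nu(A)$ be $j!$ times the volume of its hull. The unit of volume is a fundamental cell of the lattice $\mathbb Z^k\cap\operatorname{aff}A$, and $\nu=1$ for a single point. Triangulating the hull shows that $\nu(A)$ is a positive integer.

Adding a lattice point inside the affine hull cannot decrease $\nu$. Adding one outside it forms a pyramid, which multiplies $\nu$ by the lattice height of the new point, a positive integer. Hence $\nu$ is monotone under inclusion, and $\nu(X)\le k!\,m^k$. There are therefore at most $1+k+\log_{4/3}(k!\,m^k)$ stages. □

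Step 3 costs at most one question per stage. It remains to implement a valid stage.

## 4 FIXED NUMBER OF UNORDERED ATTRIBUTES

### 4.1 Choosing Representatives

Scan $A$ in order of increasing surcharge. If the current point $x$ lies in $s+\eta B$ for an earlier representative $s$, set $\hat x=s$. Otherwise make $x$ a representative and set $\hat x=x$. Let $S$ be the set of representatives.

**Lemma 4.1.** *We have $|S|\le(1+2/\eta)^k$. For all $x\in A$ and all $v$,*

$$r(\hat x)\le r(x),\qquad |v\cdot(x-\hat x)|\le\eta\|v\|.$$

*Proof.* The bodies $s+\frac\eta2B$, for $s\in S$, are disjoint and lie in $(1+\frac\eta2)B$. Comparing volumes bounds $|S|$. The inequalities hold by construction. □

A representative may be much better than a point it represents, but never much worse. This one-sided guarantee is why the precision of $c$ will not matter.

### 4.2 Interacting with the User

Ask the user to sort $S\cup T$, and let $p$ be the best point. Call $s\in S$ *open* if some $v$ consistent with the answers satisfies

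$$g_v(s)-g_v(p)<\eta\|v\|.$$

Such a $v$ is a *witness* for $s$. Return $p$ and $A'=\{x\in A:\hat x\text{ is open}\}$.

**Lemma 4.2.** *This stage is valid.*

*Proof.* Since $T$ was included in the sort, (1) gives $g_v(p)\le0$ for every consistent $v$.

For (C1), let $v$ be the real user and suppose $g_v(x)<g_v(p)$. By Lemma 4.1,

$$g_v(\hat x)\le g_v(x)+\eta\|v\|<g_v(p)+\eta\|v\|.$$

So $\hat x$ is open.

For (C2), suppose $A'$ is nonempty. Let $s^*$ be the last open point in the sorted list, and let $v$ be its witness. Since $g_v(s^*)\ge g_v(p)$, we have $\|v\|>0$. Every open point precedes or equals $s^*$, so this single $v$ is a witness for all of them. For $x\in A'$, we obtain

$$v\cdot x\le v\cdot\hat x+\eta\|v\|\le g_v(\hat x)+\eta\|v\|<g_v(p)+2\eta\|v\|\le2\eta\|v\|.\qquad\square$$

**Theorem 4.3.** *Fix $d_u$. A deterministic algorithm finds a favorite with $O(\log m)$ questions on every dataset of resolution $m$, for every user and any number of real-valued ordered attributes.*

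*Proof.* Each stage sorts a number of points bounded in terms of $k$ alone. Apply Lemmas 3.5 and 4.2. □

For fixed $k$, the algorithm uses a number of arithmetic operations polynomial in the size of $D$ and $\log m$. It computes only hulls, centroids and linear programs in fixed dimension. In particular, openness is a disjunction of $2|A|$ linear feasibility problems.

Since $n-1$ questions always suffice, Theorems 3.1 and 4.3 give the following.

**Corollary 4.4.** *For each fixed $d_u\ge2$, the worst-case number of questions over datasets with at most $n$ tuples and resolution $m$ is $\Theta(\min\{n,\log m\})$. The constants do not depend on $d_o$.*

## 5 GENERAL CASE

The stage of Section 4 asks a number of questions exponential in $k$. We first use questions to find polynomially many representatives. We then avoid sorting most of them.

### 5.1 Choosing Representatives Interactively

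**Lemma 5.1.** *With $O(k\log2k)$ questions, one can deterministically find a set $S\subseteq A$ of size $O(k^5\log2k)$, a map $x\mapsto\hat x$ from $A$ to $S$, and a function $\lambda:S\to[0,\infty)$ such that:*

- **(R1)** *$\lambda(\hat x)\le r(\hat x)\le r(x)$ for all $x\in A$, and $\hat s=s$ for $s\in S$.*
- **(R2)** *$\lambda(s)$ is a nondecreasing function of $r(s)$ and takes at most $q+1$ values, where $q=O(k\log2k)$.*
- **(R3)** *If $v$ is consistent with the answers and $\lambda(\hat x)\le2\|v\|$, then $|v\cdot(x-\hat x)|\le\eta\|v\|$.*

*Proof.* Put $\delta=\eta/(30k)$. We maintain a convex body $H$ in the span of $A$, initially $H_0=\{u:\|u\|\le1\}$. Let $a$ denote the centroid of the current $H$.

Process the distinct surcharges $\rho$ in increasing order. At level $\rho$, call a pair $x,y\in A$ *close* if

$$r(x),r(y)\le\rho,\qquad |r(x)-r(y)|\le\delta\rho,\qquad |a\cdot(x-y)|\le\delta.$$

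While there is a close pair for which $H$ has width greater than $\eta$ along $x-y$, ask about that pair. Name the preferred point $x$, and intersect $H$ with $\{u:u\cdot(x-y)\le2\delta\}$.

*Number of questions.* The retained part satisfies $(u-a)\cdot(x-y)\le3\delta=\eta/(10k)$. By Lemma 3.2, each question multiplies the volume by at most $3/4$. The body $\delta H_0$ is never cut. So the number $q$ of questions is at most $k\log_{4/3}(1/\delta)$.

*Representatives.* Let $H(\rho)$ be the body at the end of level $\rho$. Group consecutive levels with the same $H(\rho)$. There are at most $q+1$ groups.

Consider a group with smallest level $\rho^-$, largest level $\rho^+$ and centroid $a$. Divide the points whose surcharges belong to this group into buckets according to

$$\left(\left\lfloor\frac{r(x)}{\delta\rho^+}\right\rfloor,\ \left\lfloor\frac{a\cdot x}{\delta}\right\rfloor\right),$$

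taking the first entry to be zero if $\rho^+=0$. Since $|a\cdot x|\le1$, each group has $O(\delta^{-2})$ buckets. Represent each bucket by one of its points of smallest surcharge, and give that point the value $\lambda=\rho^-$. This proves the size bound, (R1) and (R2).

*Property (R3).* We may assume $\|v\|>0$. The body $H(\rho^+)=H(\rho^-)$ is defined by answers at levels $\rho\le\rho^-\le2\|v\|$. If such an answer preferred $x$ to $y$, consistency gives

$$v\cdot(x-y)\le r(y)-r(x)\le\delta\rho\le2\delta\|v\|.$$

Hence $v/\|v\|\in H(\rho^+)$. Two points in one bucket are close at the end of level $\rho^+$, so this body has width at most $\eta$ along their difference. It also contains $0$, and (R3) follows. □

### 5.2 Anchoring the Representatives

Let $L\subseteq S\cup T$ be a list sorted by the user. A pair $(v,\beta)$ *fits* $L$ if:

- $v$ is consistent with the answers of Lemma 5.1;
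- $g_v$ is nondecreasing along $L$;
- $\beta\le0$, and $\beta\le g_v(s)$ for all $s\in L$.

For such a pair, the *height* of $x$ is $h(x)=g_v(x)-\beta$. Heights are nonnegative on $L$, and (1) gives

$$v\cdot x\le h(x),\qquad r(x)\le h(x)+\|v\|. \tag{2}$$

**Definition 5.2.** A point $y\in S$ is *anchored* at $s\in L$ if every pair that fits $L$ satisfies:

- **(A1)** If $h(y)<\eta\|v\|$, then $h(s)<6\eta\|v\|$.
- **(A2)** If $h(s)<6\eta\|v\|$, then $\lambda(y)\le2\|v\|$ and $v\cdot y\le12\eta\|v\|$.

Checking this requires no further questions. Each point of $S\cap L$ is anchored at itself, by (2) and (R1). Anchoring persists when $L$ grows, because fewer pairs fit a longer list.

We write $[\pm z]$ for the segment from $-z$ to $z$.

**Lemma 5.3.** *If $Z=-Z$ is a convex body and $z\notin\frac12Z$ lies in its span, then $\operatorname{vol}(Z+[\pm z])\ge\frac32\operatorname{vol}Z$.*

*Proof.* By symmetry and convexity, the central chord is a longest chord parallel to $z$. Its length is less than $4|z|$. Adding the segment lengthens every such chord by $2|z|$. □

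**Lemma 5.4.** *There is $K=O(k\log^22k)$ such that, among any $K$ points of $S$, one is anchored in the sorted list of the others.*

*Proof.* Let $y_1,\dots,y_K$ be the points in the user's order. Put

$$\Lambda=2/\eta,\qquad \ell=\log_{3/2}(1+K\Lambda/\eta).$$

Split the sequence into blocks, calling the first point of each block its *leader*. A new block starts when a surcharge exceeds $\Lambda$ times that of the current leader. The leaders $b_1,\dots,b_N$ satisfy $r(b_{i+1})>\Lambda r(b_i)$. All points up to the end of block $i$ have surcharge at most $\Lambda r(b_i)$.

**Case 1: $N>2(k\ell+q)+2$.** We use only the leaders. Put

$$z_i=b_i-b_{i-1},\qquad Z_i=\eta B+\sum_{j=2}^i[\pm z_j].$$

Call $i\ge2$ *good* if $z_i\in\frac12Z_{i-1}$ and $\lambda(b_i)=\lambda(b_{i-1})$. Since $Z_N\subseteq(\eta+2K)B$, Lemma 5.3 shows that the first condition fails at most $k\ell$ times. By (R2), the second fails at most $q$ times. So there are consecutive good indices $i-1$ and $i$.

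We claim that $y=b_i$ is anchored at $s=b_{i-1}$. Take a pair that fits $b_1,\dots,b_{i-1}$. Both $g_v$ and $r$ are nondecreasing along this list, so telescoping gives

$$\max_{z\in Z_j}|v\cdot z|\le\eta\|v\|+h(b_j)+r(b_j)\qquad(j<i). \tag{3}$$

Using $z_i\in\frac12Z_{i-1}$ and $r(y)\ge\frac32r(s)$, we get

$$h(y)=h(s)+r(y)-r(s)+v\cdot z_i\ge\tfrac12h(s)-\tfrac12\eta\|v\|.$$

This proves (A1).

For (A2), suppose $h(s)<6\eta\|v\|$. By (2), $r(s)\le2\|v\|$. Therefore $\lambda(y)=\lambda(s)\le2\|v\|$, and $r(b_{i-2})\le r(s)/\Lambda\le\eta\|v\|$.

Since $i-1$ is good, $Z_{i-1}\subseteq\frac32Z_{i-2}$, so $z_i\in\frac34Z_{i-2}$. By (3),

$$v\cdot z_i\le\tfrac34(\eta+6\eta+\eta)\|v\|=6\eta\|v\|.$$

Thus $v\cdot y=v\cdot s+v\cdot z_i\le12\eta\|v\|$.

**Case 2: $N\le2(k\ell+q)+2$.** We use all the points. Put

$$z_j=y_j-y_{j-1},\qquad \tilde z_j=\bigl(z_j,\ r(y_j)-r(y_{j-1})\bigr),\qquad Z_j=\eta B+\sum_{i=2}^j[\pm z_i].$$

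For $j$ in a block whose leader has surcharge $R$, put

$$\tilde Z_j=\eta\bigl(B\times[-R,R]\bigr)+\sum_{i=2}^j[\pm\tilde z_i].$$

If $R>0$, this body projects onto $Z_j$, and its chords in the last coordinate have lengths between $2\eta R$ and $2(\eta+K\Lambda)R$. If $R=0$, it equals $Z_j\times\{0\}$, and we measure it by $\operatorname{vol}Z_j$.

Suppose that every non-leader $y_j$ has $\tilde z_j\notin\frac12\tilde Z_{j-1}$. For a block $y_a,\dots,y_b$, Lemma 5.3 gives

$$(3/2)^{b-a}\le(1+K\Lambda/\eta)\,\frac{\operatorname{vol}Z_b}{\operatorname{vol}Z_a}.$$

Multiplying over the blocks yields $K-N\le N\ell+k\ell$. Thus $K=O((k\ell+q)\ell)$, where $\ell=O(\log(2kK))$. This is false for $K=\lceil Ck\log^22k\rceil$ with a large absolute constant $C$.

Hence some non-leader $y=y_j$ has $\tilde z_j\in\frac12\tilde Z_{j-1}$. Let $s=y_{j-1}$, and take a pair that fits $y_1,\dots,y_{j-1}$. By telescoping, the functional $(v,1)$ is at most $\eta(\|v\|+R)+h(s)$ in absolute value on $\tilde Z_{j-1}$. The leader precedes or equals $s$, so (2) gives $R\le h(s)+\|v\|$. Therefore

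$$|h(y)-h(s)|\le\tfrac23h(s)+\eta\|v\|.$$

This proves (A1). If $h(s)<6\eta\|v\|$, it gives $h(y)<11\eta\|v\|$, and (A2) follows from (2) and (R1). □

**Algorithm 2: One stage in general dimension**

1. Compute $r$ and $T$. Obtain $S$ from Lemma 5.1.
2. Sort $T$ into a list $L$.
3. While the set $U$ of unanchored points of $S$ is nonempty, choose a uniformly random subset of $U$ of size $\min\{|U|,2K-1\}$. Insert its points into $L$ by binary search.
4. Fix an anchor for each point of $S$, and let $p$ be the first point of $L$.
5. Call $s\in L$ *open* if some $v$ consistent with this stage's answers satisfies $g_v(s)-g_v(p)<6\eta\|v\|$.
6. Return $p$ and $A'=\{x\in A:\text{the anchor of }\hat x\text{ is open}\}$.

**Lemma 5.5.** *Algorithm 2 asks $O(k\log^42k)$ questions in expectation.*

*Proof.* We use the symmetry argument of [8, 9]. In any set of $2K$ points, fewer than $K$ fail to be anchored in the list of the others. Otherwise $K$ failing points would contradict Lemma 5.4.

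Suppose $|U|\ge2K$, and imagine drawing one more point after the sample. It is uniform among the $2K$ points drawn, so the sample anchors it with probability at least $1/2$. Each iteration therefore at least halves $|U|$ in expectation. The expected number of iterations is $O(\log2|S|)=O(\log2k)$, and each asks $O(K\log2k)$ questions. Steps 1 and 2 ask $O(k\log2k)$. □

### 5.3 Summary

**Lemma 5.6.** *Algorithm 2 is a valid stage for every outcome of its random choices.*

*Proof.* Since $T\subseteq L$, the pair $(v,g_v(p))$ fits $L$ for every consistent $v$. We use the heights of this pair.

For (C1), suppose the real user $v$ has $h(x)<0$. By (R1) and (2), $\lambda(\hat x)\le r(x)\le\|v\|$. Then (R1) and (R3) give $h(\hat x)\le h(x)+\eta\|v\|<\eta\|v\|$. By (A1), the anchor of $\hat x$ is open, with the real user as witness.

For (C2), suppose $A'$ is nonempty, and let $v$ be a witness for the last open point of $L$. Then $\|v\|>0$, and every open $s$ has $h(s)<6\eta\|v\|$. For $x\in A'$, (A2) gives $\lambda(\hat x)\le2\|v\|$ and $v\cdot\hat x\le12\eta\|v\|$. By (R3),

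$$v\cdot x\le13\eta\|v\|=\|v\|/(20k).\qquad\square$$

**Theorem 5.7.** *On datasets of resolution $m$ with arbitrary ordered attributes, a randomized algorithm always finds a favorite and asks every user*

$$O\bigl(d_u^2\log^4(2d_u)\log(2d_um)\bigr)$$

*questions in expectation. A deterministic algorithm finds a favorite with $O(d_u^6\log^2(2d_u)\log(2d_um))$ questions.*

*Proof.* Combine Lemmas 3.5, 5.5 and 5.6. For the deterministic algorithm, replace step 3 by inserting all of $S$, so that each representative anchors itself. This takes $O(k^5\log^22k)$ questions per stage. □

### 5.4 Extensions

The model of [1] treats the importance of each attribute as known. For unordered attributes this assumption can be dropped.

**Corollary 5.8.** *Theorems 4.3 and 5.7 also hold when the user minimizes*

$$\alpha\,c_0(p)+\sum_{j\text{ unordered}}\alpha_j(p[j]-e[j])^2,$$

*where $c_0$ is any known function, and $\alpha>0$, the $\alpha_j$ and the $e[j]$ are hidden.*

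*Proof.* Divide by $\alpha$ and use the $2d_u$ features $x[j]$ and $x[j]^2$. They are integers in $[0,m^2]$. □

For random data, no grid is needed.

**Corollary 5.9.** *Fix $d_u$. Suppose the unordered parts of the $n$ tuples are independent, each with density at most $\phi$ on $[0,1]^{d_u}$. With probability at least $1-1/n$, the algorithm of Section 4 finds a favorite with $O(\log(n\phi))$ questions, simultaneously for all values of the ordered attributes and all users.*

*Proof.* Let $X$ consist of the unordered parts. The points of the cube within distance $\theta$ of a hyperplane have volume at most $2\sqrt k\,\theta$. Take $\theta=1/(2\sqrt k\,\phi n^{k+2})$. By a union bound, with probability at least $1-1/n$, each point is at distance at least $\theta$ from the affine hull of any $k$ or fewer others.

Any $k+1$ points then span a simplex of volume at least $\theta^k/k!$. While $|A|>k$, each stage multiplies the volume of the hull by at most $3/4$. So $|A|\le k$ after $O(\log(n\phi))$ stages. Every further stage removes a point. □

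Finally, we apply the method to linear costs on arbitrary real data.

**Theorem 5.10.** *Let $X\subseteq[0,1]^k$ be finite, let the cost be $w\cdot x$ with $|w|\le1$, and let $0<\varepsilon\le1/2$. Comparisons of points of $X$ find a point whose cost is within $\varepsilon$ of the minimum, using $O(k^2\log^4(2k)\log(2k/\varepsilon))$ questions in expectation. For fixed $k$, a deterministic algorithm uses $O(\log(1/\varepsilon))$ questions.*

*Proof.* Take $r=0$, so that the real user has $v=w$. Put $\theta=\varepsilon/(80k)$. Let $Q$ be the set of points within distance $\theta$ of $\operatorname{conv}A$, and let $a$ be its centroid. We make two changes to a stage:

- The origin is a point of $\operatorname{conv}A$ within distance $\theta$ of $a$.
- A witness must also satisfy $|v|\le1$ and $\|v\|>\varepsilon/2$.

If $\|w\|>\varepsilon/2$, the real user is still an allowed witness, so (C1) holds. Otherwise all costs on $A$ differ by at most $\varepsilon$. Hence, at all times, either $A$ contains a minimizer or a recorded winner is within $\varepsilon$ of the minimum.

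Suppose $A'$ is nonempty. Then (C2) holds with an allowed witness $v$. Every point $u$ of the next body $Q'\subseteq Q$ satisfies

$$v\cdot(u-a)\le\frac{\|v\|}{20k}+2\theta\le\frac{\|v\|}{10k}.$$

By Lemma 3.2, $\operatorname{vol}Q'\le\frac34\operatorname{vol}Q$. The first body lies in a ball of radius $\sqrt k+\theta$, and every body contains a ball of radius $\theta$. So there are $O(k\log(2k/\varepsilon))$ stages, each with the same question bound as before. □

In regret minimization [2, 3], utilities are nonnegative linear functions and each attribute has maximum $1$. A unit utility vector then has maximum utility at least $1/\sqrt k$, so additive error $\varepsilon/\sqrt k$ gives regret ratio at most $\varepsilon$. In every fixed dimension, real tuples therefore achieve the optimal order $\log(1/\varepsilon)$ that [2] obtained with artificial ones.

## 6 CONCLUSION

For any fixed number $d_u\ge2$ of unordered attributes of resolution $m$, IOU takes $\Theta(\min\{n,\log m\})$ questions in the worst case, whatever the ordered attributes are.

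We have not determined the dependence on $d_u$. Our upper and lower bounds differ by a factor of $d_u$ times a power of $\log d_u$, and for growing $d_u$ we bound only questions, not running time. The constants are large, and we have run no experiments. Extending the bounds to users who make mistakes is left open.
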